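# Two-sided error bounds for multivariate generalized Pareto and extreme value approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exceedances of a random vector are asymptotically generalized Pareto distributed if and only if its componentwise maxima are asymptotically extreme value distributed. We sharpen this equivalence to inequalities between the two approximation errors. They hold for every sample size $n$, in total variation and in Kolmogorov distance, without smoothness, second-order or domain of attraction conditions. The bound from maxima to exceedances has constants which do not depend on the dimension $d$. The converse assumes bounded shape parameters, and thresholds at which every component takes part in a fixed share of the exceedances. Under these conditions the two errors tend to zero at the same rate, for all rates which satisfy a doubling condition and are no faster than $1/n$. The constant in the converse is polynomial in $\log d$ if the share is fixed and the number of distinct shape parameters is bounded. Without the last restriction, in total variation, it must grow at least like $e^{\sqrt d}$.

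*Keywords:* block maxima; generalized Pareto distribution; multivariate extreme value theory; peaks-over-threshold method; rate of convergence; total variation

## 1. Introduction

Most statistical work on extremes rests on one of two approximations. Either the maximum of a block of observations is given an extreme value (EV) distribution, or the exceedances of a high threshold are given a generalized Pareto (GP) distribution. In one dimension, Balkema and de Haan (1974) and Pickands (1975) showed that the two are valid in the limit for the same distributions.

Rootzén and Tajvidi (2006, Theorem 2.1) proved this for random vectors, with an exceedance meaning that at least one component is above its threshold. In their theorem the thresholds increase along a continuous curve, and it is enough that the exceedances converge on the positive orthant. Rootzén *et al.* (2018) clarified the truncation which is needed at the lower endpoints, and Ferreira and de Haan (2014) treated continuous processes. These are results on weak convergence. They do not compare the sizes of the two errors, and they give no uniform control of probabilities of general events.

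Rates have mostly been studied for one approximation at a time, under additional regularity. For multivariate maxima, see Omey and Rachev (1991) and de Haan and Peng (1997), and for univariate exceedances, Raoult and Worms (2003) and Padoan and Rizzelli (2024). Falk *et al.* (2020) give differentiability conditions under which multivariate maxima converge in total variation.

In this paper each error is bounded in terms of the other, for an arbitrary underlying distribution. We show the following, both in total variation and in Kolmogorov distance.

- Up to a term of order $1/n$, the error of the best EV approximation to the maximum of $n$ observations lies between two exponentially weighted suprema of the errors of the best GP approximations. Here the shape parameters must be bounded, and the thresholds balanced in the sense of Definition 2.1.
- For a fixed limit in which every component can exceed its threshold, and thresholds exceeded with probability $1/n$, exceedances converge on the positive orthant if and only if maxima converge, with the same norming constants and at the same rate. The rate must satisfy a doubling condition and be no faster than $1/n$.

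The main difficulty is to pass from the region above a threshold to the region below it. For weak convergence this is done by convergence of types. That argument is not available in total variation: the law of $(Z,Z)$ is singular to that of $(Z,Z+h)$, however small $h\neq0$ is. We replace it by an exact factorization in the affine group, which writes a comparison below the threshold as a bounded number of comparisons above it.

The results are stated in Section 2. Section 3 contains examples, and Section 4 discusses the role of the dimension. Section 5 contains the proofs.

The closest earlier results are the following. Kaufmann and Reiss (1993) showed that multivariate maxima converge in total variation if and only if the associated point processes of exceedances do. We therefore claim no novelty for the qualitative passage from maxima to exceedances. Falk and Marohn (1993) characterized rates for univariate extremes through von Mises conditions, and Falk and Reiss (2002) gave a related characterization for bivariate models. Bücher *et al.* (2019) showed, under mild additional assumptions, how second-order conditions for copulas transfer between the two methods, and they also met the barrier $1/n$. We have not found in this literature a two-sided bound for fixed $n$, or a total variation converse which starts from the positive orthant alone.

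## 2. The errors for maxima and for exceedances

We first fix notation. Let $X$ be a random vector in $\mathbb R^d$ with distribution function (d.f.) $F$, and put $\bar F=1-F$. Operations and inequalities between vectors are componentwise, and a subscript $j$ denotes a component or a margin. An *affine map* is a map $x\mapsto ax+\beta$ with $a,\beta\in\mathbb R^d$ and $a>0$.

EV d.f.s $G,G'$ always have non-degenerate margins, and we write $V=-\log G$ and $V'=-\log G'$. We use the following standard facts (Resnick 1987, Chapter 5). The margins are
$$V_j(x)=\bigl(1+\gamma_j(x-\mu_j)/\sigma_j\bigr)_+^{-1/\gamma_j},$$
and the $\gamma_j$ are called the shape parameters. Expressions with $\gamma_j=0$ are read as limits. There is an exponent measure $\nu$ with $V(x)=\nu\{y:y\nleq x\}$, and $\max_jV_j(x_j)\le V(x)\le\sum_jV_j(x_j)$. The affine maps $B_sx=\mu+e^{\gamma s}(x-\mu)+\sigma(e^{\gamma s}-1)/\gamma$, $s\in\mathbb R$, form a group, and
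$$V\circ B_s=e^{-s}V. \tag{1}$$
The same relation holds for each margin. In particular, $G^t$ is a location-scale transform of $G$ for every $t>0$.

For a function $g$ on $[w,\infty)=\{x:x\ge w\}$, let $\|g\|_w$ be one of two norms.

- The *Kolmogorov norm* is $\sup_{x\ge w}|g(x)|$.
- The *total variation norm* is $|\xi|([w,\infty))$, where $\xi$ is the signed measure with $g(x)=\xi([w,x])$.

The corresponding norm on all of $\mathbb R^d$ is $\|g\|$. If $X$ and $Y$ have d.f.s $F$ and $F'$, then $\|F-F'\|_w$ is the distance between the laws of $X\vee w$ and $Y\vee w$, and is at most 2. Unless stated otherwise, each result holds for either norm, used throughout.

For $x\ge u$ we have $P(X\le x\mid X\nleq u)=1-\bar F(x)/\bar F(u)$. The GP approximation to this probability is $1-V(x)/V(u)$. Thus, if $\bar F(u)>0$ and $0<V(u)<\infty$, the error of the GP approximation on the orthant above $u$ is
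$$\rho(u,G)=\left\|\frac{\bar F}{\bar F(u)}-\frac V{V(u)}\right\|_u .$$
It is unchanged if $G$ is replaced by $G^t$.

A component which hardly ever exceeds its threshold has little influence on $\rho$. For the converse we therefore need every component to contribute.

**Definition 2.1.** *Let $0<\alpha\le1$. The pair $(u,G)$ is $\alpha$-balanced if $0<V(u)<\infty$ and $V_j(u_j)\ge\alpha V(u)$ for all $j$. For a non-empty family $\mathcal G$ of EV d.f.s which is closed under location-scale changes, put*
$$\Delta(n)=\inf_{G\in\mathcal G}\|F^n-G\|,$$
$$\delta(t)=\inf\Bigl\{\rho(u,G):G\in\mathcal G,\ (u,G)\ \alpha\text{-balanced},\ \tfrac1{2t}\le\bar F(u)\le\tfrac2t\Bigr\},\qquad t>0,$$
*with $\inf\emptyset=2$. Further, put*
$$\delta_c^*(n)=\sup_{s\ge1}e^{-cs}\delta(n/s),\qquad \kappa=\alpha^{-2}\log_2(2d).$$

So $\delta(n/s)$ is the error of the best GP fit at the best threshold which is exceeded about $s$ times in $n$ observations. Neither the thresholds nor the fits for different $s$ need be related to each other. Our main result is the following.

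**Theorem 2.1.** *Let $F$ be any d.f. on $\mathbb R^d$, let $G$ be an EV d.f., and let $n\ge1$.*

(i) *If $\bar F(u)>0$ and $\lambda=V(u)\in[1,\infty)$, then*
$$\rho(u,G)\le 6e^{2\lambda}\|F^n-G\|+\frac{12\lambda}n. \tag{2}$$

(ii) *Suppose the shape parameters of $G$ lie in $[-\Gamma,\Gamma]$ and take at most $m$ distinct values. If $(u,G)$ is $\alpha$-balanced and $V(u)=n\bar F(u)\in[\frac12,2]$, then*
$$\|F^n-G\|\le C\kappa^C\Bigl\{\rho(u,G)+\delta_c^*(n)+\frac1n\Bigr\},\qquad c=\frac1{320\kappa}, \tag{3}$$
*where $C$ depends only on $m$ and $\Gamma$. The family $\mathcal G$ which defines $\delta^*_c$ may consist of all EV d.f.s.*

One can always take $m=d$. The requirement $V(u)=n\bar F(u)$ only selects one of the powers $G^t$. Thus (3) bounds the error of the EV distribution which is implied by a given GP fit at $u$.

Together, the two parts locate the error of the best EV approximation. The family $\mathcal G$ can be a single type, a parametric model, or all EV d.f.s with shape parameters in a given interval.

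**Theorem 2.2.** *Suppose that each $G\in\mathcal G$ has at most $m$ distinct shape parameters, all in $[-\Gamma,\Gamma]$, and belongs to some $\alpha$-balanced pair. The last condition is automatic if $\alpha\le1/d$. Then, for every $F$ and $n\ge1$,*
$$\frac1{12}\,\delta_2^*(n)\le\Delta(n)+\frac1n\le C\kappa^C\Bigl\{\delta_c^*(n)+\frac1n\Bigr\}, \tag{4}$$
*where $c=1/(320\kappa)$ and $C$ depends only on $m$ and $\Gamma$.*

By a *rate* we mean a bounded non-increasing function $r>0$ on $(0,\infty)$ such that
$$r(t)\to0\quad\text{and}\quad 1/t=O(r(t))\ \text{ as }t\to\infty,\qquad \sup_{t>0}r(t)/r(2t)<\infty .$$
For a rate, $r(n/s)/r(n)$ is bounded by a polynomial in $s\ge1$. Hence, under the conditions of Theorem 2.2,
$$\Delta(n)=O(r(n))\quad\Longleftrightarrow\quad\delta(t)=O(r(t)).$$
The fitted parameters may vary with $n$ and $t$, so this covers penultimate approximations.

The next result concerns a fixed limit.

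**Theorem 2.3.** *Let $G$ be an EV d.f. with $G(0)=e^{-1}$ and $G_j(0)<1$ for all $j$, and let $H(x)=\log\{G(x)/G(x\wedge0)\}$ be its GP d.f. Let $\sigma_n>0$ and $u_n$ be vectors with $\bar F(u_n)>0$, and put*
$$H_n(x)=P\bigl((X-u_n)/\sigma_n\le x\mid X\nleq u_n\bigr).$$
*For any rate $r$, the following are equivalent:*

(a) $\|F^n(u_n+\sigma_n\,\cdot)-G\|=O(r(n))$;

(b) $n\bar F(u_n)=1+O(r(n))$ *and* $\|H_n-H\|_0=O(r(n))$.

*They imply:*

(c) $\|H_n-H\|_w=O(r(n))$ *for each $w\le0$ with $G(w)>0$;*

(d) $\inf_{G'}\rho(v,G')=O(r(1/\bar F(v)))$ *as $\bar F(v)\downarrow0$, uniformly over all thresholds $v$, where $G'$ ranges over the location-scale transforms of $G$.*

*The theorem also holds with every $O$-term replaced by $o(1)$.*

Suppose that, as in Rootzén and Tajvidi (2006, Theorem 2.1(ii)), the exceedances converge on the positive orthant, along an increasing continuous curve, to a distribution with non-degenerate margins. Their theorem identifies the limit as a GP distribution, and its proof gives points $u_n$ on the curve with $n\bar F(u_n)\to1$. We do not reprove this identification. Theorem 2.3 adds that the mode and the rate of convergence carry over to the maxima and to the undershoots. If only $n\bar F(u_n)\to1$ is known, the proof gives the rate in (a) with $G$ replaced by $G^{n\bar F(u_n)}$. By (d), the rate carries over also to thresholds which are not coordinated in any way.

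## 3. Examples

**Example 3.1.** Condition (b) involves only one observation, and is often easy to check. Let $X$ have the multivariate $t$ density $c_0(1+q(x)/\theta)^{-(\theta+d)/2}$, where $q$ is a positive definite quadratic form. Let $\nu_0$ have density $c_0(q(x)/\theta)^{-(\theta+d)/2}$, and choose $a>0$ with $\nu_0\{y\nleq a\mathbf 1\}=1$.

On $\{y\nleq a\mathbf 1\}$, the ratio of $n$ times the density of $n^{-1/\theta}X$ to the density of $\nu_0$ is uniformly $1+O(n^{-2/\theta})$. So (b) holds with $u_n=\sigma_n=an^{1/\theta}\mathbf 1$ and $V(x)=\nu_0\{y\nleq a(\mathbf 1+x)\}$. Hence the maxima converge in total variation at rate $n^{-\min(1,2/\theta)}$, in every dimension.

**Example 3.2.** The term $1/n$ is needed in both directions. Take $d=1$ and $\alpha=1$, and let $\mathcal G$ consist of the EV d.f.s with $|\gamma|\le1$. If $V(q_i)=ye^{-i}$ for $i=1,\dots,4$, then by (1) the gaps $g_i=q_{i+1}-q_i$ satisfy $g_2^2=g_1g_3$. In contrast, the gaps of points
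$$x_i=\text{const}+i+\varepsilon e^{-i}+O(\varepsilon^2) \tag{5}$$
satisfy $g_2^2-g_1g_3=e^{-1}(1-e^{-1})^3\varepsilon+O(\varepsilon^2)$.

If $F$ is standard exponential, then $\delta(t)=0$ for $t\ge1$. The solutions of $-n\log F(x_i)=e^{-i}$ have the form (5) with $\varepsilon=1/(2n)$, and near them the density of $F^n$ is bounded below, uniformly for large $n$. An error $o(1/n)$ along a subsequence would give $q_i=x_i+o(1/n)$, with $y=1$, which is impossible. Thus $\liminf n\Delta(n)>0$.

If $F$ is standard Gumbel, then $\Delta(n)=0$. The solutions of $\bar F(x_i)=\bar F(u)e^{-i}$ have the form (5) with $\varepsilon=-\bar F(u)/2$, and the same argument gives $\liminf t\delta(t)>0$.

**Example 3.3.** Lower thresholds must enter in (3). Moving all the mass of $F$ on $\{x\le u\}$ to the point $u$ changes neither $\bar F(u)$ nor $\rho(u,G)$. However, it gives $F^n$ an atom of size at least $(1-2/n)^n$, for $n\ge2$, whereas $G$ is continuous.

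## 4. Dependence on the dimension

The constants in (2) do not depend on $d$. For fixed $m$, $\Gamma$ and $\alpha$, the constant in (3) is polynomial in $\log d$. This includes strongly dependent high-dimensional vectors with a common shape parameter. In total variation, the restriction on the number of distinct shape parameters cannot be dropped.

**Proposition 4.1.** *Use the total variation norm, and let $\mathcal G$ consist of all EV d.f.s. There is an absolute constant $c_1>0$ such that for every $d\ge3$ there are $F$, $n$, $u$ and $G$ which satisfy the conditions of Theorem 2.1(ii) with $\Gamma=1$, $\alpha=\frac12$ and $m=d$, and for which*
$$\|F^n-G\|\ge c_1e^{\sqrt d}\Bigl\{\rho(u,G)+\delta_c^*(n)+\frac1n\Bigr\}.$$

Thus two GP models can be very close above a threshold while the corresponding maxima are much further apart. The proposition concerns the given fit in (3). We do not know the optimal dependence on $d$ in (3) or in (4).

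## 5. Proofs

Both norms have the following properties.

**(N1)** The functions on $[w,\infty)$ with finite norm form a Banach algebra under pointwise multiplication. D.f.s, including the constant 1, have norm one, and $\sup|g|\le\|g\|_w$. For total variation, note that the product of the d.f.s of $\xi$ and $\xi'$ is the d.f. of the image of $\xi\otimes\xi'$ under $(x,y)\mapsto x\vee y$.

**(N2)** If $w'\ge w$, then $\|g\|_{w'}\le\|g\|_w\le\|g\|$, since restriction to $[w',\infty)$ corresponds to the map $x\mapsto x\vee w'$. If $T$ is affine, then $\|g\circ T\|_w=\|g\|_{Tw}$.

**(N3)** If $Q$ is the d.f. of a positive measure of mass $q$ carried by $[w',\infty)$, with $w'\ge w$, then $\|gQ\|_w\le q\|g\|_{w'}$.

**(N4)** We have $\|\bar F\|_w\le2\bar F(w)$ and $\|V\|_w\le2V(w)$. Indeed, $1-\bar F/\bar F(w)$ and $1-V/V(w)$ are d.f.s on $[w,\infty)$ whenever the denominators are positive and finite.

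We also need that
$$\|G^{\lambda}-G^{\lambda'}\|\le2d(1-\lambda/\lambda'),\qquad 0<\lambda<\lambda'. \tag{6}$$
To see this, take independent $Z\sim G^\lambda$ and $Z'\sim G^{\lambda'-\lambda}$. Then $Z\vee Z'\sim G^{\lambda'}$ and $P(Z_j'>Z_j)=1-\lambda/\lambda'$.

The first lemma uses the familiar device of taking logarithms in a convolution algebra.

**Lemma 5.1.** *Let $\lambda=V(u)\in[1,n/6]$ and $a=e^{2\lambda}\|F^n-G\|\le\frac13$. Then*
$$\|n\bar F-V\|_u\le\tfrac32a+4\lambda^2/n.$$

*Proof.* Put $R=(F^n-G)e^V=F^ne^V-1$. By (N1) and (N4), $\|R\|_u\le a$. The logarithmic series then shows that $g=\log(1+R)=n\log F+V$ satisfies $\|g\|_u\le a/(1-a)\le\frac32a\le\frac12$.

Put $y=V-g$. Then $\|y\|_u\le\frac52\lambda\le n/2$ and $n\bar F=n(1-e^{-y/n})$. Since $e^z-1-z\le0.6z^2$ on $[0,\frac12]$, the exponential series gives $\|n\bar F-y\|_u\le0.6\|y\|_u^2/n\le4\lambda^2/n$. □

The second lemma combines an inequality of Turán type (see Nazarov 1993) with the bang-bang principle of linear control theory (see Pontryagin *et al.* 1962). Both ideas are classical, and we prove the form which is needed.

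**Lemma 5.2.** *There is an integer $L=L(m,\Gamma)\ge1$ with the following property. Let $\gamma_1,\dots,\gamma_k\in[-\Gamma,\Gamma]$ be distinct, with $k\le m$, and put $\psi(s)=(e^{-\gamma_js})_{j\le k}$. Then there are points $0=s_0\le\dots\le s_k\le1$ and signs such that*
$$\int_{-2}^0\psi=L\sum_{i=1}^k\pm\int_{s_{i-1}}^{s_i}\psi .$$

*Proof.* Consider the solutions $p$ of $\prod_{j\le k}(d/ds+\gamma_j)p=0$, for the moment allowing equal $\gamma_j$. The integrals $\int_{-2}^0|p|$ and $\int_0^1|p|$ are continuous functions of $\gamma$ and of the initial values $(p(0),\dots,p^{(k-1)}(0))$. The second is positive when the initial values lie on the unit sphere. By compactness there is an integer $L$, valid for all $k\le m$, such that
$$\int_{-2}^0|p|\le L\int_0^1|p|. \tag{7}$$

The set $Z_t=\{\int_0^tg\psi:|g|\le1\}$ is convex and compact, with support function $v\mapsto\int_0^t|\langle v,\psi\rangle|$. By (7), the non-zero vector $z=L^{-1}\int_{-2}^0\psi$ belongs to $Z_1$. The support function is continuous in $t$, so there is a smallest $t^*\in(0,1]$ with $z\in Z_{t^*}$.

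For each $t<t^*$ there is a unit vector $v_t$ with $\langle v_t,z\rangle>\int_0^t|\langle v_t,\psi\rangle|$. Let $v$ be a limit point as $t\uparrow t^*$, and put $p=\langle v,\psi\rangle$. Writing $z=\int_0^{t^*}g\psi$ with $|g|\le1$, we obtain $\int_0^{t^*}gp\ge\int_0^{t^*}|p|$. A non-trivial sum of $k$ distinct real exponentials has at most $k-1$ real zeros, by Rolle's theorem. Hence $g=\operatorname{sign}p$ almost everywhere, and $[0,t^*]$ splits into at most $k$ intervals on which $g$ is constant. □

The next lemma takes the place of convergence of types.

**Lemma 5.3.** *There are $K\ge1$ and $\varepsilon_0\in(0,\frac12]$, depending only on $m$ and $\Gamma$, with the following property. Let $(w,G)$ be $\alpha$-balanced, where $G$ has at most $m$ distinct shape parameters, all in $[-\Gamma,\Gamma]$. Let $G'$ be any EV d.f. with*
$$\|V'-V\|_w\le\varepsilon V(w),\qquad\varepsilon\le\varepsilon_0\alpha.$$
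*Then $V'(B_{-1}w)<\infty$ and $\|V'-V\|_{B_{-1}w}\le K\varepsilon V(w)$.*

*Proof.* Apply the same affine change of variables to $V$ and $V'$, and divide both by $V(w)$. We may then assume that
$$w=0,\qquad V(0)=1,\qquad V_j(x)=\alpha_j(1+\gamma_jx)_+^{-1/\gamma_j},\quad\alpha_j\ge\alpha.$$
Put $b(s)=B_s0=(e^{\gamma s}-1)/\gamma$, so that $V_j(b_j(s))=\alpha_je^{-s}$. Let $B_s'$ be the group of $G'$, and define the affine map
$$T=B_2'B_{-2},\qquad Tx=ax+\beta .$$

*Step 1: $T$ is close to the identity.* Let $0<\vartheta<1$ and $\varepsilon_0<e^{-5}(1-e^{-\vartheta})$. For $i=1,3,5$, let $q_i$ be the unique solution of $V_j'(q_i)=\alpha_je^{-i}$. Since $|V_j'-V_j|\le\varepsilon_0\alpha_j$ on $[0,\infty)$, we have
$$b_j(i-\vartheta)<q_i<b_j(i+\vartheta).$$
The $j$th component of $B_2'$ maps $q_1$ to $q_3$ and $q_3$ to $q_5$. That of $B_2$ maps $b_j(1)$ to $b_j(3)$ and $b_j(3)$ to $b_j(5)$. On $[0,6]$ the derivative of $b_j$ lies between $e^{-6\Gamma}$ and $e^{6\Gamma}$.

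An affine function is determined by its values at two points. So for any $\eta>0$ we can choose $\varepsilon_0$, depending only on $\eta$ and $\Gamma$, such that $|a_j-1|\le\eta$ and $|\beta_j|\le\eta$ for all $j$. Below, $\eta$ is taken small, depending only on $m$ and $\Gamma$. In particular, we assume that $Tb(1)\ge0$.

*Step 2: $T$ nearly preserves $V$ above $b(2)$.* For an affine map $S$, put $N_y(S)=\|V\circ S-V\|_y$. By (1),
$$V\circ B_2'-e^{-2}V=(V-V')\circ B_2'+e^{-2}(V'-V).$$
Since $B_2'0=Tb(2)\ge0$, this function has norm at most $2\varepsilon$ on $[0,\infty)$. Composing with $B_{-2}$ gives $N_{b(2)}(T)\le2\varepsilon$.

Put $T_s=B_{-s}TB_s$. By (1), $V\circ T_s-V=e^s(V\circ T-V)\circ B_s$, so that $N_y(T_s)=e^sN_{B_sy}(T)$. Hence
$$N_{b(2)}(T_s)\le2e\varepsilon\quad(0\le s\le1),\qquad\quad N_{b(1)}(T)=e^2N_{b(3)}(T_{-2}). \tag{8}$$

*Step 3: factorization of $T_{-2}$.* Direct computation gives
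$$T_sx=ax+\beta+(a-1-\gamma\beta)\int_0^se^{-\gamma t}\,dt. \tag{9}$$
Thus $T_sT_{s'}^{-1}$ is translation by $(a-1-\gamma\beta)\int_{s'}^se^{-\gamma t}dt$. Also, $T_{-2}$ is $T_0$ followed by translation by $-(a-1-\gamma\beta)\int_{-2}^0e^{-\gamma t}dt$. Lemma 5.2, applied to the distinct values of the $\gamma_j$, therefore gives the exact identity
$$T_{-2}=S_1S_2\cdots S_M,\qquad M\le2mL+1,$$
where each $S_i$ is $T_s$ or $T_s^{-1}$ for some $s\in[0,1]$.

Put $y_i=S_{i+1}\cdots S_Mb(3)$ for $0\le i\le M$, with $y_M=b(3)$. By (9), the coefficients of each $S_i$ are within $C(\Gamma)\eta$ of those of the identity. Moreover, $b_j(3)\le3e^{3\Gamma}$ and $b_j(3)-b_j(2)\ge e^{-3\Gamma}$. So, if $\eta$ is small enough, all $y_i\ge b(2)$, and $T_sb(2)\ge0$ for $s\in[0,1]$. All the norms used here are then finite.

A telescoping sum and (N2) give
$$N_{b(3)}(T_{-2})\le\sum_{i=1}^MN_{y_i}(S_i).$$
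If $S_i=T_s$, the $i$th term is at most $N_{b(2)}(T_s)$. If $S_i=T_s^{-1}$, it equals $N_{y_{i-1}}(T_s)$, which has the same bound. By (8),
$$N_{b(1)}(T)\le2e^3(2mL+1)\varepsilon .$$

*Step 4: conclusion.* Since $B_2'=TB_2$, (1) gives $V'=e^2V'\circ T\circ B_2$ and $V=e^2V\circ B_2$. Now $B_2b(-1)=b(1)$ and $Tb(1)\ge0$. Hence $V'(b(-1))<\infty$, and on $[b(-1),\infty)$
$$V'-V=e^2\bigl\{(V'-V)\circ T+(V\circ T-V)\bigr\}\circ B_2 .$$
It follows that $\|V'-V\|_{b(-1)}\le e^2\{1+2e^3(2mL+1)\}\varepsilon$. □

**Proof of Theorem 2.1.** Write $f=n\bar F$ and $f_j=n(1-F_j)$.

(i) Let $a=e^{2\lambda}\|F^n-G\|$. If $a>\frac13$ or $\lambda>n/6$, then the right-hand side of (2) exceeds 2, and there is nothing to prove. Otherwise, use
$$\frac f{f(u)}-\frac V\lambda=\frac{f-V}\lambda+\frac f{f(u)}\,\frac{\lambda-f(u)}\lambda .$$
By (N1) and (N4), $\rho(u,G)\le3\|f-V\|_u/\lambda$, and (2) follows from Lemma 5.1.

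(ii) Take $K$ and $\varepsilon_0$ from Lemma 5.3, and put $\rho=\rho(u,G)$. We may assume that $n\ge2$ and $\rho<\varepsilon_0\alpha$, since otherwise (3) is trivial for large $C$. Put
$$\lambda=V(u),\qquad w_k=B_{-k}u,\qquad s_k=20e^k/\alpha .$$
The points $w_k$ decrease, $V(w_k)=\lambda e^k$, and each $(w_k,G)$ is $\alpha$-balanced. Define
$$D_k=\frac{\|f-V\|_{w_k}}{\lambda e^k},\qquad E_0=\rho,\qquad E_{k+1}=K\Bigl\{E_k+\frac{80}\alpha\,\delta(n/s_k)\Bigr\}.$$
The sequence $E_k$ is non-decreasing. It is unbounded, since $\delta(t)=2$ for $t<\frac12$. Let $N$ be the last index with $E_N<\varepsilon_0\alpha$.

*Step 1: $D_k\le E_k$ for $0\le k\le N$.* We have $D_0=\rho$. Suppose that $D_k\le E_k$ and $k<N$. Then $\delta(n/s_k)<2$, so we can choose an $\alpha$-balanced pair $(v,G')$ with $s_k/2\le f(v)\le2s_k$ and with $\rho'=\rho(v,G')$ arbitrarily close to $\delta(n/s_k)$. We take it so close that
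$$\varepsilon=E_k+80\rho'/\alpha\quad\text{satisfies}\quad K\varepsilon<\varepsilon_0\alpha.$$
In particular, $\rho'\le\alpha/2$. Replace $G'$ by a power so that $V'(v)=f(v)$. Then
$$\|f-V'\|_v\le2s_k\rho'\le(80\rho'/\alpha)\lambda e^k. \tag{10}$$

For each $j$,
$$f_j(v_j)\ge(\alpha-\rho')f(v)\ge5e^k,\qquad f_j(w_{k,j})\le f(w_k)\le(1+D_k)\lambda e^k\le3e^k .$$
Hence $v\le w_k$, and (10) gives $\|V'-V\|_{w_k}\le\varepsilon\lambda e^k$. By Lemma 5.3,
$$\|V'-V\|_{w_{k+1}}\le K\varepsilon\lambda e^k. \tag{11}$$
Consequently $V_j'(w_{k+1,j})\le V'(w_{k+1})\le(e+\frac12)\lambda e^k<7e^k$, whereas $V_j'(v_j)\ge\alpha s_k/2=10e^k$. So also $v\le w_{k+1}$. Now (10) and (11) give
$$D_{k+1}\le(K+1)\varepsilon/e\le K\varepsilon.$$
Letting $\rho'$ approach $\delta(n/s_k)$ completes the induction.

*Step 2: lower tails.* For $0\le k\le N$, Step 1 gives $f_j(w_{k,j})\ge(\alpha-D_k)\lambda e^k\ge\alpha e^k/4$. Thus both $F_j$ and $G_j^{1/n}$ are at most $\exp(-\alpha e^k/(4n))$ at $w_{k,j}$.

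Let the d.f. of $W$ be a product of at least $n-1$ factors, each equal to $F$ or to $G^{1/n}$. Since $\min(1,y)\le y^{1/\ell}$ and $d^{1/\ell}\le2$ for $\ell=\log_2(2d)$, we obtain
$$P(W\ngeq w_k)\le\min\{1,d\exp(-\alpha e^k/8)\}\le p_k:=2\exp(-2cs_k). \tag{12}$$
We define $s_k$ and $p_k$ by the same formulas for all $k\ge-1$, and note that $p_{-1}\ge1$.

*Step 3: replacing one observation at a time.* By (12),
$$\|F^n-G\|\le4p_N+\|F^n-G\|_{w_N}.$$
We use the usual telescoping identity
$$F^n-G=\frac1n\sum_{i=0}^{n-1}hQ_i,\qquad h=n(F-G^{1/n}),\qquad Q_i=F^iG^{(n-1-i)/n}.$$
On $[w_N,\infty)$, $Q_i$ is the d.f. of $W\vee w_N$ for a vector $W$ as in Step 2. Split its law according to the smallest $k\in\{0,\dots,N\}$ for which $W\vee w_N\ge w_k$. The $k$th part is carried by $[w_k,\infty)$ and has mass at most $p_{k-1}$. By (N3),
$$\|F^n-G\|_{w_N}\le\sum_{k=0}^Np_{k-1}\|h\|_{w_k}.$$
Taylor's formula gives
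$$h=V-f-\frac{V^2}n\int_0^1(1-t)G^{t/n}\,dt.$$
So $\|h\|_{w_k}\le2e^kE_k+8e^{2k}/n$ for $k\le N$, by Step 1, (N1) and (N4). Also, $4p_N\le4p_NE_{N+1}/(\varepsilon_0\alpha)$. Hence
$$\|F^n-G\|\le\sum_{k=0}^\infty p_{k-1}\Bigl\{\frac{4e^kE_k}{\varepsilon_0\alpha}+\frac{8e^{2k}}n\Bigr\}. \tag{13}$$

*Step 4: summation.* For $0\le i<k$ we have $\delta(n/s_i)\le\delta_c^*(n)\exp(cs_{k-1})$. Therefore
$$E_k\le K^k\bigl\{\rho+80k\alpha^{-1}\delta_c^*(n)\exp(cs_{k-1})\bigr\}.$$
Insert this in (13), and use $s_{k-1}\ge e^k$ and $\alpha^{-2}\le\kappa$. For constants $C_1,C_2\geq1$ depending only on $K$ and $\varepsilon_0$, we obtain
$$\|F^n-G\|\le C_1\kappa\Bigl\{\rho+\delta_c^*(n)+\frac1n\Bigr\}\sum_{k=0}^\infty e^{C_2k}\exp(-ce^k).$$
Since $e^{-x}\le C_3x^{-C_2-1}$ for $x>0$, the sum is at most $2C_3(320\kappa)^{C_2+1}$. This proves (3). □

**Proof of Theorem 2.2.** A point $u$ at which all $V_j(u_j)$ equal 1 gives a $1/d$-balanced pair. This proves the remark about $\alpha\le1/d$.

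Let $G\in\mathcal G$ and $s\ge1$. By (1) there is an $\alpha$-balanced pair $(u,G)$ with $V(u)=s$. Put $a=e^{2s}\|F^n-G\|$. If $a\le\frac16$ and $s\le n/16$, then Lemma 5.1 gives $|n\bar F(u)-s|\le s/2$. So $(u,G)$ is admissible in the definition of $\delta(n/s)$, and (2) gives
$$\delta(n/s)\le12e^{2s}\|F^n-G\|+32s/n. \tag{14}$$
In the remaining cases (14) holds because $\delta\le2$. Multiply by $e^{-2s}$, use $32se^{-2s}\le12$, and take the infimum over $G$. This gives the first inequality in (4).

For the second, we claim that $\Delta(n)\le C\kappa^C\{\delta(n)+\delta_c^*(n)+1/n\}$. This is trivial if $\delta(n)=2$. Otherwise, take a pair which nearly attains $\delta(n)$, replace $G$ by the power for which $V(u)=n\bar F(u)$, and apply (3). Finally, $\delta(n)\le e^c\delta_c^*(n)$. □

**Proof of Theorem 2.3.** Put $G_n(x)=G((x-u_n)/\sigma_n)$ and $f_n(x)=n\bar F(u_n+\sigma_nx)$. The norm in (a) is $\|F^n-G_n\|$, and $\|H_n-H\|_0=\rho(u_n,G_n)$.

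Suppose (a) holds. For $w$ as in (c) we have $1\le V(w)<\infty$, and Lemma 5.1 gives $\|f_n-V\|_w=O(r(n))$. In particular, $f_n(0)=1+O(r(n))$. On $[w,\infty)$,
$$H_n(x)=\frac{f_n(x\wedge0)-f_n(x)}{f_n(0)},\qquad H(x)=V(x\wedge0)-V(x).$$
The map $g\mapsto g(\cdot\wedge0)$ does not increase either norm, since it restricts the measure to $[w,0]$. This proves (c), and also (b).

For (d), take $n=\lceil2/\bar F(v)\rceil$. As $\bar F(v)\downarrow0$ we have $F^n(v)\to e^{-2}$, so by (a), eventually $1\le-\log G_n(v)\le3$, uniformly in $v$. Now (2) gives $\rho(v,G_n)=O(r(n))$, and $r(n)\le r(1/\bar F(v))$.

Suppose (b) holds. Put $\alpha=\min_jV_j(0)>0$, and let $\mathcal G$ be the type of $G$. For large $t$, the pair $(u_n,G_n)$ with $n=\lceil t\rceil$ is admissible in the definition of $\delta(t)$. Since also $\delta\le2$, the ratio $\delta(t)/r(t)$ is bounded on $(0,\infty)$. The doubling condition then gives $\delta_c^*(n)=O(r(n))$. With $\lambda_n=n\bar F(u_n)$, (3) yields
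$$\|F^n-G_n^{\lambda_n}\|=O(r(n)),$$
and (a) follows from (6).

Finally, any sequence $0\le\varepsilon_n\to0$ satisfies $\varepsilon_n\le r(n)$ for the rate
$$r(t)=\min(1,1/t)+\sup_n\varepsilon_n\min(1,n/t).$$
This gives the version with $o(1)$. □

**Proof of Proposition 4.1.** Write $d=k+1$ and number the coordinates $0,\dots,k$. Put $\gamma=(j/k)_{1\le j\le k}$. Let $P$ be the uniform distribution on a closed parallelepiped
$$\{y:|\ell_i(y-y^*)|\le\zeta_i/2,\ i=1,\dots,k\}\subset\bigl(1-\tfrac1{2k},1\bigr)^k,$$
where the independent linear forms $\ell_i$ and the widths $\zeta_i$ are chosen below.

Let $\nu$ be the image of $e^{-s}ds\otimes P(dy)$ under $(s,y)\mapsto(s,e^{\gamma s}y)$. It is the exponent measure of an EV d.f. $G$ with shape parameters $0,1/k,\dots,1$. Let $\nu'$ be its translate by $(0,h,\dots,h)$, for small $h>0$, and let $G'$ be the corresponding EV d.f. Put
$$u=(0,1,\dots,1),\qquad w=B_{-2}u=(-2,e^{-2\gamma}).$$

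For both measures, the set $\{x\nleq u\}$ agrees with $\{x_0>0\}$ up to a null set. Thus $V(u)=V'(u)=1$. Also, $V_0(0)=V_0'(0)=1$, and for $j\ge1$,
$$V_j'(1)\ge V_j(1)=\int y_j^{k/j}\,dP\ge\bigl(1-\tfrac1{2k}\bigr)^k\ge\tfrac12.$$
So $(u,G)$ and $(u,G')$ are $\frac12$-balanced.

Let $J_+=(0,\infty)$, $J_-=(-1,-\frac12)$ and $I_\pm=|\nu'-\nu|\{x_0\in J_\pm\}$. Then $\|V'-V\|_u\le I_+$. Since $1-\frac1{2k}>e^{-1/k}$, the parts of $\nu$ and $\nu'$ with $x_0\in J_-$ are carried by $\{x>w\}$. Hence $\|V'-V\|_w\ge I_-$.

Put $R=(G'-G)e^V$, so that $\|R\|_w\le e^{2e^2}\|G'-G\|$. If $\|R\|_w\le\frac12$, then $\|V'-V\|_w=\|\log(1+R)\|_w\le2\|R\|_w$. Otherwise $2\|R\|_w>1$. So, whenever $I_-\le1$,
$$I_-\le2e^{2e^2}\|G'-G\|. \tag{15}$$

The total variation norm of the difference between $P$ and its translate by $z$ is $2\{1-\prod_i(1-|\ell_i(z)|/\zeta_i)_+\}$. Conditionally on $x_0=s$, the relevant translation is $z=he^{-\gamma s}$. By dominated convergence, as $h\downarrow0$,
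$$\frac{I_\pm}{2h}\to\int_{J_\pm}e^{-s}\sum_{i=1}^k\frac{|\ell_i(e^{-\gamma s})|}{\zeta_i}\,ds.$$

Let $\Theta$ be the Chebyshev polynomial of degree $k-1$, and put $p(z)=z\,\Theta(2z-1)$. The components of $e^{-\gamma s}$ are the first $k$ powers of $e^{-s/k}$. We may therefore choose $\ell_1$ so that $\ell_1(e^{-\gamma s})=p(e^{-s/k})$, and complete it to a basis. On $J_+$ we have $|p(e^{-s/k})|\le1$. On $J_-$ we have
$$p(e^{-s/k})\ge\Theta(1+1/k)\ge\tfrac12\bigl(1+\sqrt{2/k}\bigr)^{k-1}\ge\tfrac12e^{\sqrt d-2}.$$
Fix small $\zeta_2,\dots,\zeta_k$, and take first $\zeta_1$ and then $h$ small enough. Then $0<I_+$ and $\frac18e^{\sqrt d-2}I_+\le I_-\le1$. By (15), there is an absolute $c_1>0$ with
$$\|G'-G\|\ge2c_1e^{\sqrt d}I_+ .$$

Finally, take $F=(G')^{1/n}$ and let $n\to\infty$. By Lemma 5.1, $\lambda_n=n\bar F(u)\to1$ and $\rho(u,G)\to\|V'-V\|_u\le I_+$. Inequality (14), applied with $G'$, gives $\delta_c^*(n)\to0$. By (6), $\|F^n-G^{\lambda_n}\|\to\|G'-G\|$. For large $n$, the quadruple $(F,n,u,G^{\lambda_n})$ therefore has the required properties. □
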